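# Noisy Tournament Selection in Infinite Populations: Every Fixed Size Can Oscillate, Poisson Sizes Converge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which rank-based selection rules settle down when fitness is noisy. The setting is the generational infinite population model with finitely many genomes, fresh independent evaluations in every generation, no crossover, and mutation (if any) that is independent of the parent. Tournaments of fixed size $\tau\ge2$ with mutation probability $p$ converge on every problem if and only if $(1-p)\tau\le1$, that is, only when mutation cancels any gain from selection. If the size of each tournament is instead drawn from a Poisson distribution, the weights converge, for all fitness distributions, to a population that no genome can invade. More generally, a smooth ranking scheme converges on every problem at every selection pressure if and only if it is log-convex. When mutation can reach every genome, log-convex rules converge geometrically, and finite populations obey a corresponding error bound that is uniform in time.

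**Categories and Subject Descriptors:** F.2.m [Analysis of Algorithms and Problem Complexity]; G.1.6 [Optimization]

**General Terms:** Theory

**Keywords:** Noisy fitness, tournament selection, ranking selection, convergence

## 1. INTRODUCTION

Tournament selection is a default choice in evolutionary computation. It needs only comparisons, it ignores the scale of the fitness function, and one parameter controls its strength.

Noise complicates this picture. Once each genome has its own distribution of scores, the selection rule decides what "best" means. Goschin, Littman and Ackley [9] proved that, in an infinite population without mutation, proportional selection finds the best mean and truncation selection finds the best quantile. For tournaments of size two they found no target at all. Three strategies in their game Die4 beat one another in a cycle, and the population keeps rotating among them.

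A practitioner will want to know how far this failure extends. It might be peculiar to size two, where selection is a zero-sum game between pairs, and larger tournaments or a little mutation might remove it. Or it might be the price of rewarding rank smoothly, so that no variant of tournament selection has a reliable outcome.

We show that neither is the case. We work in the model of [9], extended with the parent-independent mutation used in its experiments, and prove the following.

- **No fixed size is safe.** For every $\tau\ge2$ and every mutation probability $p<1-1/\tau$, there is a problem on which tournament selection fails to converge. The bound on $p$ is exact. Without mutation, the fewest genomes that admit a linearly unstable equilibrium is of order $\sqrt\tau$.
- **Poisson sizes are safe.** If tournament sizes are Poisson with any mean, the population converges for arbitrary fitness distributions, with or without mutation. The limiting distribution of scores does not depend on the positive initial weights.
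- **Log-convexity is the dividing line.** A smooth ranking scheme converges on all problems at all selection pressures exactly when its logarithm is convex. For one smooth rule at one pressure, without mutation, we give an exact criterion for linear stability.

For $\tau\ge3$ the instability comes from replacing a whole generation at once. Without mutation, the usual differential equation approximation has no linearly unstable equilibrium.

Section 2 defines the selection rules. Section 3 describes the dice behind our counterexamples. Section 4 contains the infinite population results, and Section 5 carries the positive result over to finite populations.

## 2. SELECTION MECHANISMS

There are $n$ genomes. In every generation, each individual with genome $i$ receives a fresh independent score with cumulative distribution function (cdf) $F_i$. Ties are broken by independent uniform labels. This amounts to stretching each atom into an interval, so we may take every $F_i$ to be continuous. Discrete problems such as Die4 are therefore included.

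A *rule* is a nondecreasing probability density $g$ on $[0,1]$. In a population of size $N$, each offspring independently takes the $k$th worst individual as its parent with probability $\int_{(k-1)/N}^{k/N}g$. With probability $p\in[0,1)$ the offspring then mutates into a genome drawn from a fixed distribution $\nu$. A *problem* consists of the $F_i$ and $\nu$. We call a rule *smooth* if $g\in C^2[0,1]$ and $g'>0$ on $(0,1)$.

In *tournament selection*, $\tau$ contestants are drawn with replacement and the best one reproduces, so $g(u)=\tau u^{\tau-1}$. Drawing distinct contestants gives the same infinite population limit.

In *Poisson tournament selection*, each tournament has its own size $T$, drawn from a Poisson distribution with mean $\sigma>0$ and redrawn if it is zero. Then

$$g(u)=E[Tu^{T-1}]=\frac{\sigma e^{\sigma u}}{e^\sigma-1},$$

which is the familiar exponential ranking [2].

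A *ranking scheme* is a family of rules with adjustable strength. Formally, it is a $C^2$ function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma'>0$ on $(0,\infty)$. Its rule at *pressure* $\sigma>0$ is $g(u)\propto\gamma(\sigma u)$. Linear ranking is $\gamma(s)=1+s$, exponential ranking is $\gamma(s)=e^s$, and $\gamma(s)=s^{\tau-1}$ gives size-$\tau$ tournaments at every pressure.

## 3. COMB DICE: A RING OF RISKS

Our counterexamples lengthen the three-way cycle of Die4. Picture a fitness distribution concentrated on the teeth of a fine comb. Shifting the comb slightly to the right gives a genome that tends to beat the original. After $n$ such shifts the teeth are back where they started, so the genomes form a ring of dominance.

To make this precise, fix an odd $n\ge3$ and divide the circle $\mathbb R/\mathbb Z$ into equal arcs numbered $0,\dots,n-1$. Let $P_j$ be the continuous periodic function with mean zero whose slope is $n-1$ on arc $j$ and $-1$ elsewhere. Then $\sum_jP_j=0$, and the combs are rescaled copies of the densities $1+P_j'$. Two matrices govern their competition:

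$$\Omega_{jk}=\int_0^1P_j'P_k,\qquad \Sigma_{jk}=\int_0^1P_jP_k .$$

The first drives rotation around the ring, and the second measures the damping of that rotation.

**LEMMA 3.1.** *For $1\le\ell\le n-1$, the vector $e$ with entries $e_j=\exp(2\pi\mathrm i j\ell/n)$ satisfies*

$$\Omega e=-\frac{\mathrm i}{2}\cot\frac{\pi\ell}{n}\;e,\qquad \bar e^{\,T}\Sigma e=\frac14\cot^2\frac{\pi\ell}{n}+\frac1{12}.$$

*In particular, $\Omega$ has distinct nonzero eigenvalues on the space of vectors with sum zero.*

PROOF. The function $P=\sum_ke_kP_k$ has mean zero and slope $ne_j$ on arc $j$. It is therefore the piecewise linear function with value $e_j/(e_1-1)$ at $j/n$. Its average on arc $j$, which equals $(\Omega e)_j$, is

$$e_j\,\frac{e_1+1}{2(e_1-1)}=-\frac{\mathrm i}{2}\cot\frac{\pi\ell}{n}\;e_j .$$

On each arc $P$ traverses a segment of length one, so its variance there is $1/12$. This gives the stated value of $\bar e^{\,T}\Sigma e=\int|P|^2$. □

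## 4. INFINITE POPULATION ANALYSIS

An infinite population [15] is a probability vector $w$, and its scores have cdf $F_w=\sum_iw_iF_i$. An individual with genome $i$ has on average

$$z_i(w)=\int g(F_w(x))\,dF_i(x)$$

offspring. One generation is the map $w^{t+1}=\Phi(w^t)$, where

$$\Phi_i(w)=(1-p)\,w_iz_i(w)+p\nu_i. \tag{1}$$

Initial weights are always taken to be positive.

An *equilibrium* is a fixed point $w^*$ with $(1-p)z_i(w^*)\le1$ for every $i$, so that no genome, present or absent, can invade. For a smooth rule, equilibria exist. If all $p\nu_i>0$, any fixed point supplied by Brouwer's theorem is one, and the general case follows by taking limits in $p$ and $\nu$. The limit of a convergent run is always an equilibrium, since otherwise some weight would grow geometrically forever.

We say that a rule *always converges* at mutation probability $p$ if $w^t$ converges for every problem and all positive initial weights. We say that it *oscillates* if there are a problem and a nonempty open set of initial weights such that $w^t$ has no limit from almost every point of that set. We require this problem to have continuous positive densities on $(0,1)$, as in [9], and $\nu$ to be positive and rational.

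Such an example can be converted to uniform mutation. Replace genome $i$ by a number of identical copies proportional to $\nu_i$. The total weights of the copies still obey (1).

### 4.1 Log-Convex Ranking: Convergence

Write $\kappa=p\min_i\nu_i$, and let $D(w)=\sum_iw_i^*\log(w_i^*/w_i)$ be the relative entropy from an equilibrium $w^*$.

**THEOREM 4.1.** (Convergence of log-convex ranking) *Let $g$ be smooth and log-convex. For every problem, every $p\in[0,1)$ and all positive initial weights, $w^t$ converges to an equilibrium. All equilibria have the same score distribution $F^*$. If $\kappa>0$, the equilibrium is unique and*

$$D(\Phi(w))\le(1-\kappa)D(w). \tag{2}$$

The theorem covers Poisson tournaments, for which $\log g$ is linear. It also covers geometrically distributed sizes, for which $g(u)=(1-c)/(1-cu)^2$ with $0<c<1$.

The limit has a concrete meaning in terms of risk. Take Poisson tournaments with $\sigma>1$ and $p=0$, and let $x$ be a score exceeded by a fraction $1/\sigma$ of the limiting population. For every genome,

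$$1\ge z_i(w^*)\ge g(1-1/\sigma)\,(1-F_i(x))\ge\frac{\sigma}{\mathrm e}\,(1-F_i(x)).$$

Thus no genome exceeds $x$ more than $\mathrm e$ times as often as the population does.

PROOF. Fix an equilibrium $w^*$, and write $F^*=F_{w^*}$ and $z^*=z(w^*)$. Log-convexity forces $g(0)>0$, so all the $z_i$ are positive. The argument has four steps.

*1. An inequality between two populations.* For any $w$, with $F=F_w$ and $z=z(w)$,

$$
\begin{aligned}
\sum_iw_i^*z_i^*\log\frac{z_i}{z_i^*}
&\ge\int g(F^*)\log\frac{g(F)}{g(F^*)}\,dF^*\\
&\ge\int g'(F^*)\,(F-F^*)\,dF^*\\
&=\sum_iz_i^*(w_i^*-w_i).
\end{aligned} \tag{3}
$$

The first line is Jensen's inequality for each probability measure $g(F^*)\,dF_i/z_i^*$. The second is the tangent line inequality for $\log g$. The third is integration by parts. Let $\Gamma(w)\ge0$ be the difference between the two ends of (3). It is continuous on the closed simplex.

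*2. If $\Gamma(w)=0$, then $F=F^*$.* Consider the continuous function $R=\log g(F)-\log g(F^*)$. Equality in Jensen's inequality makes $R$ constant on the support of each $F_i$ with $w_i^*>0$. Hence $R$ takes finitely many values on the support of $F^*$. Off that support, $F^*$ is locally constant and $R$ is locally nondecreasing.

Suppose $R(x)>R(y)$ for some $x<y$. Choose a level strictly between these two values that $R$ does not take on the support of $F^*$. The last point of $[x,y]$ at which $R$ has this level lies off the support, yet $R$ is smaller immediately to its right. This is a contradiction, so $R$ is nondecreasing. Since $R$ tends to zero at both ends of the line, $R=0$ and $F=F^*$.

*3. Relative entropy decreases.* Put $\rho_i=(1-p)z_i^*\le1$ and

$$d_i(w)=w_i^*\log(w_i^*/w_i)-w_i^*+w_i\ge0,$$

so that $D=\sum_id_i$. The fixed point equation reads $p\nu_i=(1-\rho_i)w_i^*$. Hence, when $w_i^*>0$,

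$$\frac{\Phi_i(w)}{w_i^*}=\rho_i\,\frac{w_iz_i}{w_i^*z_i^*}+(1-\rho_i).$$

Concavity of the logarithm and the definition of $\Gamma$ now give

$$D(\Phi(w))\le\sum_i\rho_iw_i^*\log\frac{w_i^*z_i^*}{w_iz_i}=\sum_i\rho_id_i(w)-(1-p)\Gamma(w). \tag{4}$$

If $\kappa>0$, then $\rho_i=1-p\nu_i/w_i^*\le1-\kappa$. This proves (2) and uniqueness of the equilibrium.

*4. The weights converge.* Summing (4) over generations shows that $\Gamma(w^t)\to0$ and $(1-\rho_i)d_i(w^t)\to0$. Let $\bar w$ be a limit point of the run. By Step 2, $F_{\bar w}=F^*$, so $z(\bar w)=z^*$.

If $\rho_i<1$, then $\bar w_i=w_i^*$. If $\rho_i=1$, then $p\nu_i=0$. In both cases $\Phi_i(\bar w)=\bar w_i$, so $\bar w$ is an equilibrium.

Apply (4) with $\bar w$ in place of $w^*$. The relative entropy from $\bar w$ is nonincreasing and tends to zero along a subsequence, so $w^t\to\bar w$. Since $w^*$ was arbitrary, every equilibrium has score distribution $F_{\bar w}$. □

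Truncation is not a smooth rule, but it also converges when $\kappa>0$. For a fixed point $w^*$,

$$\Phi_i(w)-w_i^*=\rho_i(w_i-w_i^*)+(1-p)w_i(z_i-z_i^*).$$

Under truncation, all the differences $z_i-z_i^*$ have the same sign. Summing negative parts if that sign is positive, and positive parts otherwise, shows that the total variation distance to $w^*$ shrinks by the factor $1-\kappa$.

### 4.2 Other Rankings: Oscillation

For a smooth rule and $u\in(0,1)$, define

$$q(u)=\sup_{r>0}\,\bigl(2rg'(u)-r^2g''(u)\bigr).$$

This equals $g'^2/g''$ where $g''>0$ and is infinite elsewhere. Log-convexity says exactly that $q\le g$. The next lemma shows that if a genome occupies ranks where $q$ exceeds $g$ on average, splitting it into combs produces oscillation.

**LEMMA 4.2.** (Splitting a genome) *Let $g$ be smooth. Let $I\subseteq[0,1]$ be a union of one or two intervals of total length $\mu>0$, and put $Z=\int_Ig$. Assume one of the following.*

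*(a) $I=[0,1]$ and $p=0$.*

*(b) $\mu<1$, and the following two-genome problem has a stable fixed point. The first genome is uniform on $I$, the second is uniform on $[0,1]\setminus I$, and all mutants are of the second kind. The weight of the first evolves by a map $b$ with $b(\mu)=\mu$ and $0<b'(\mu)<1$.*

*If $n\ge3$ is odd and*

$$\int_Iq>\Bigl(1+\frac13\tan^2\frac\pi n\Bigr)Z, \tag{5}$$

*then $g$ oscillates at mutation probability $p$. In case (a) the example has $n$ genomes and fails to converge from almost every initial population. In case (b) it has $n+1$ genomes.*

PROOF. We construct the combs, find an unstable equilibrium, show that it is the only possible limit in a trapping region, and then exclude it. In case (a), the second genome and the coordinate $s$ below are absent; read $s=\mu=1$.

*1. The construction.* Let $C_n=1+\frac13\tan^2(\pi/n)$. There are smooth functions $r>0$ and $0\le\chi<1$, with $\chi$ compactly supported in the interior of $I$, such that

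$$\alpha=\int\chi^2rg',\qquad\beta=\int\chi^2r^2g''$$

satisfy $2\alpha-\beta>C_nZ$. To see this, take $r=\min(g'/g'',L)$ where $g''>0$ and $r=L$ elsewhere. As $L\to\infty$, the nonnegative function $2rg'-r^2g''$ increases to $q$. By (5) we can fix a large $L$, choose $\chi$ close to the indicator of $I$, and approximate $r$ uniformly on the support of $\chi$. It follows that $\alpha>0$ and

$$\alpha^2\ge C_nZ(2\alpha-C_nZ)>C_nZ\beta. \tag{6}$$

Choose $\phi$ with $\phi'=1/r$. For small $\varepsilon>0$, set

$$a_j(u)=\varepsilon\,\chi(u)\,r(u)\,P_j(\phi(u)/\varepsilon)-c_j\chi(u),$$

where $c_j$ is chosen so that $\int g'a_j=0$. We will use the averaging fact that $\int f(u)Q(\phi(u)/\varepsilon)\,du\to\int f\cdot\int_0^1Q$, for continuous $f$ vanishing off the support of $\chi$ and bounded periodic $Q$. It gives $c_j=o(\varepsilon)$. Also $\sum_ja_j=0$, and

$$a_j'=\chi P_j'(\phi/\varepsilon)+O(\varepsilon)>-1 .$$

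Replace the genome on $I$ by $n$ genomes with densities $(1+a_j')/\mu$ on $I$. Write their weights as $sv_j$, where $v$ is a probability vector.

Their total offspring before mutation is $\int_Ig(F_w)\,dF_w$. This depends only on the values of $F_w$ at the endpoints of $I$, and hence only on $s$. The dynamics are therefore

$$s\mapsto b(s),\qquad v_j\mapsto v_jz_j/\bar z(s),\qquad\text{where }\ \bar z(s)=\sum_jv_jz_j. \tag{7}$$

At $s=\mu$ and the uniform vector $v^*$, we have $F_w(u)=u$ and $z_j=Z/\mu$ for every $j$. So $(\mu,v^*)$ is an equilibrium.

*2. The equilibrium is unstable.* The derivative of $z_j$ with respect to $v$, in a direction $\xi$ with sum zero, is

$$\frac{s}{\mu^2}\int g'(F_w)\,(1+a_j')\sum_k\xi_ka_k\,du. \tag{8}$$

At the equilibrium this equals $(B\xi)_j/\mu$, where $B_{jk}=\int g'a_j'a_k$. The Jacobian of (7) there is block triangular, with diagonal blocks $b'(\mu)$ and $\mathrm{Id}+B/(nZ)$. Averaging and integration by parts give

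$$B=\varepsilon\alpha\Omega+o(\varepsilon),\qquad (B+B^T)_{jk}=-\int g''a_ja_k=-\varepsilon^2\beta\Sigma_{jk}+o(\varepsilon^2). \tag{9}$$

By Lemma 3.1, $B/(nZ)$ has an eigenvalue $\lambda$ whose eigenvector tends, as $\varepsilon\to0$, to the vector $e$ with $\ell=1$. The first part of (9) determines $|\lambda|$. The second determines $\operatorname{Re}\lambda$, through the Rayleigh quotient of $B+B^T$ at that eigenvector. Since $|e|^2=n$,

$$|1+\lambda|^2-1=|\lambda|^2+2\operatorname{Re}\lambda=\frac{\varepsilon^2\cot^2(\pi/n)}{4n^2Z^2}\bigl(\alpha^2-C_nZ\beta+o(1)\bigr).$$

By (6), $|1+\lambda|>1$ for small $\varepsilon$. Since $\Omega$ is invertible on vectors with sum zero, $1$ is not an eigenvalue of the Jacobian.

*3. A trapping region contains no other equilibrium.* Choose $\delta>0$ so that $0<b'<1$ on $[\mu-\delta,\mu+\delta]\subset(0,1)$. Let $K$ be the set of populations with $|s-\mu|\le\delta$. It is mapped into the set $|s-\mu|<\delta$. In case (a), let $K$ be the whole simplex.

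Uniformly on $K$, the derivative (8) is $O(\varepsilon|\xi|)$, and integration by parts gives $z_j-z_k=O(\varepsilon)$. The $v$ block of the Jacobian is thus $\mathrm{Id}+O(\varepsilon)$, so the Jacobian is invertible throughout $K$.

An equilibrium in $K$ must have $s=\mu$ and $z_j\le\bar z$ for all $j$. At $s=\mu$ we have $F_w(u)=u+O(\varepsilon)$. Integrating (8) from $v^*$ to $v=v^*+\xi$ therefore gives

$$z_j-\bar z=\frac{\varepsilon\alpha}{\mu}\bigl((\Omega\xi)_j+o(1)\,|\xi|\bigr),$$

uniformly in $v$. The entries of $\Omega\xi$ sum to zero and $\Omega$ is invertible, so the largest entry is at least a positive constant times $|\xi|$. For small $\varepsilon$ this forces $\xi=0$. Fix such an $\varepsilon$.

*4. Almost no run in $K$ converges.* The properties in Steps 2 and 3 survive small changes to $\nu$ and small $L^1$ changes to the densities, because these change $z$ and $\Phi$ only slightly in $C^1$. In particular, by compactness every new equilibrium in $K$ is near the old one, where the implicit function theorem gives exactly one fixed point. We may thus make the densities continuous and positive, and $\nu$ positive and rational.

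A convergent run in $K$ must tend to this unstable equilibrium. We now use the center-stable manifold theorem [14, Theorem III.7]. If a $C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then the points whose forward orbits stay sufficiently near it lie on a $C^1$ disc of positive codimension.

Every convergent run in $K$ eventually lands on this disc. Since the Jacobian is invertible on $K$, preimages in $K$ of null sets are null. The convergent runs therefore start in a countable union of null sets. □

The construction loses nothing at the level of linear stability. Call an equilibrium *linearly unstable* if the Jacobian of $\Phi$, on vectors with sum zero, has an eigenvalue of modulus greater than one. Define

$$\Lambda(g)=\sup\{E\,q(U):\ U\text{ takes values in }(0,1),\ E\,g(U)=1\}.$$

**THEOREM 4.3.** (Stability of a single rule) *Let $g$ be smooth and $p=0$. If $\Lambda(g)\le1$, no problem has a linearly unstable equilibrium. If $\Lambda(g)>1$, then $g$ oscillates, on a problem with a linearly unstable equilibrium.*

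PROOF. *1. Two identities.* Let $w^*$ be an equilibrium, and consider an eigenvector of the Jacobian with eigenvalue $1+\lambda$. If $|1+\lambda|>1$, the eigenvector vanishes on absent genomes, because their coordinates are simply multiplied by $z_i^*\le1$. So we restrict attention to genomes with $w_i^*>0$.

Replacing each score $x$ by $F_{w^*}(x)$, we may assume that $\sum_iw_i^*F_i(u)=u$ on $[0,1]$. Write the eigenvector as $(w_i^*\xi_i)$ and put $a=\sum_iw_i^*\xi_iF_i$. This function is Lipschitz and vanishes at $0$ and $1$. Then

$$\lambda\xi_i=\int g'a\,dF_i,\qquad 2\operatorname{Re}\lambda\,\sum_iw_i^*|\xi_i|^2=-\int_0^1g''|a|^2. \tag{10}$$

The first identity is the eigenvalue equation. For the second, multiply by $w_i^*\bar\xi_i$, sum, take real parts and integrate by parts.

*2. The case $\Lambda\le1$.* Every point of $(0,1)$ is an atom of some admissible $U$, so $q$ is finite and $g''>0$ there. Each $F_i$ is admissible because $z_i^*=1$. By the Cauchy–Schwarz inequality,

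$$|\lambda\xi_i|^2\le\int q\,dF_i\int g''|a|^2dF_i\le\int g''|a|^2dF_i .$$

Summing with weights $w_i^*$ and using (10) gives $|\lambda|^2\le-2\operatorname{Re}\lambda$, that is, $|1+\lambda|\le1$.

*3. The case $\Lambda>1$.* If $g''\le0$ on some interval, then $\int_0^1q=\infty$ and Lemma 4.2(a) applies. Otherwise $g''\ge0$ everywhere and $g''$ is not identically zero.

Some admissible $U$ with at most two values has $Eq(U)>1$. If not, then $q\le1$ at the point where $g=1$, and

$$\sup_{g>1}\frac{q-1}{g-1}\le\inf_{g<1}\frac{1-q}{1-g}.$$

A number $c$ between the two sides would satisfy $q\le1+c(g-1)$, giving $\Lambda\le1$.

Replace the values of $U$ by short intervals, forming a set $I$ of length $\mu$ with $\int_Ig=\mu$. For one value, this is achieved by sliding the interval. For two, it is achieved by slightly adjusting their relative lengths. Since $q$ is lower semicontinuous, $\int_Iq>\mu$ when $\mu$ is small. Then (5) holds for large odd $n$.

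It remains to check (b). The equality $\int_Ig=\mu$ says that $b(\mu)=\mu$. Applying (10) to the eigenvector $(1,-1)$ gives

$$b'(\mu)=1-\frac{\mu(1-\mu)}2\int_0^1g''a^2 ,$$

where $a$ is the difference of the two cdfs. We have $|a|\le1$, and $a$ has finitely many zeros. Hence $0<b'(\mu)<1$ for small $\mu$. □

For schemes, the positive and negative results meet exactly.

**THEOREM 4.4.** (Classification of ranking schemes) *For a ranking scheme $\gamma$, the following are equivalent.*

1. *$\log\gamma$ is convex on $(0,\infty)$.*
2. *At every pressure, the rule always converges for every $p\in[0,1)$.*
3. *At every pressure, the rule always converges for $p=0$.*

PROOF. Theorem 4.1 shows that 1 implies 2, and 2 includes 3. If 1 fails, then $\gamma'^2>\gamma\gamma''$ at some $s_0>0$. The average of $\gamma$ over $[0,\sigma]$ is below $\gamma(s_0)$ at $\sigma=s_0$ and above it for large $\sigma$. Choose $\sigma>s_0$ where the two are equal.

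At this pressure, the point $u_0=s_0/\sigma$ has $g(u_0)=1$ and $q(u_0)>1$. Thus $\Lambda(g)>1$, and 3 fails by Theorem 4.3. □

### 4.3 Fixed-Size Tournaments: Sharp Thresholds

For $g(u)=\tau u^{\tau-1}$,

$$q=\frac{\tau-1}{\tau-2}\,g, \tag{11}$$

with $q=\infty$ when $\tau=2$. Large tournaments come close to log-convexity but never reach it.

**THEOREM 4.5.** (Oscillation of tournament selection) *Let $\tau\ge2$. If $(1-p)\tau\le1$, size-$\tau$ tournament selection always converges. If $(1-p)\tau>1$, it oscillates. For any odd $n\ge3$ with*

$$(\tau-2)\tan^2(\pi/n)<3,$$

*$n+1$ genomes suffice when $p>0$. When $p=0$, $n$ genomes suffice, and convergence fails from almost every initial population.*

Without mutation, five genomes are enough for each $\tau\le7$. The convergent regime is of little use for optimization. Since $z_i\le\tau$, no genome in that regime can gain weight except through incoming mutants.

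PROOF. Suppose two populations are at total variation distance $d$. Their $\tau$ contestants, with scores, can be coupled to agree with probability $(1-d)^\tau$. After one generation the distance is therefore at most $(1-p)(1-(1-d)^\tau)$. If $(1-p)\tau\le1$, this continuous bound is less than $d$ for all $d>0$, so the distance to a fixed point tends to zero.

Now let $(1-p)\tau>1$. By (11), the condition on $n$ gives (5) for every interval $I$. For $p=0$, use Lemma 4.2(a).

For $p>0$, consider two genomes, the first of which always outscores the second, with all mutants of the second kind. The weight of the first evolves by

$$b(s)=(1-p)\bigl(1-(1-s)^\tau\bigr).$$

This map is increasing and strictly concave, with $b(0)=0$, $b'(0)>1$ and $b(1)<1$. It has a fixed point $\mu\in(0,1)$ with $0<b'(\mu)<1$. Lemma 4.2(b) applies with $I=[1-\mu,1]$. □

Another natural remedy is to fill only a fraction $\eta\in(0,1]$ of each generation by tournaments and copy the rest at random. The rule becomes $1-\eta+\eta g$, which multiplies $\Lambda$ by $\eta$. By Theorem 4.3, without mutation, linear instability is ruled out exactly when

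$$\eta\le\frac{\tau-2}{\tau-1},$$

and the rule oscillates for every larger $\eta$. A Poisson tournament copies at random only when $T=1$, which has probability $\sigma/(e^\sigma-1)$. Its convergence at large $\sigma$ thus comes from the spread of its sizes.

The second identity in (10) also gives $\operatorname{Re}\lambda\le0$ whenever $g$ is convex. This is why the differential equation $\dot w=\Phi(w)-w$ misses the instability.

Theorem 4.5 uses about $\pi\sqrt{\tau/3}$ genomes. For linear instability, this order cannot be improved.

**THEOREM 4.6.** (Instability needs many genomes) *Let $p=0$ and let $\tau$ exceed a sufficiently large absolute constant. Under size-$\tau$ tournaments, no problem with $n\le\sqrt{\tau-1}/8$ genomes has a linearly unstable equilibrium.*

The idea is that an unstable mode must be nearly constant on each genome, yet its values must spread evenly around a circle.

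PROOF. Put $m=\tau-1$. Suppose $|1+\lambda|>1$, and use the notation of (10). All implied constants are absolute.

*1. The mode is nearly constant on each genome.* Let $(J,U)$ have joint law $w_j^*\,g(u)\,dF_j(u)$. Then $J$ has law $w^*$ and $U$ has density $g$. Define the bounded function $Y(u)=ma(u)/u$, write $Y$ also for $Y(U)$, and scale the eigenvector so that $E|Y|^2=1$. With $y_j=E[Y\mid J=j]$, the identities (10) become

$$y_j=\lambda\xi_j,\qquad 2\operatorname{Re}(1/\lambda)\,E|y_J|^2=-1+1/m .$$

Instability means $2\operatorname{Re}(1/\lambda)>-1$. Since $E|y_J|^2\le1$, we conclude that

$$E|Y-y_J|^2<1/m,\qquad 2\operatorname{Re}(1/\lambda)=-1+O(1/m),\qquad|\lambda|\le4. \tag{12}$$

Moreover $a'(u)=E[\xi_J\mid U=u]$, so

$$uY'/m=(Y+V)/\lambda,\qquad\text{where }\ V=E[y_J-Y\mid U]-\lambda Y/m .$$

By (12), $E|V|^2=O(1/m)$.

*2. Its values spread around a circle.* Choose $c\in\{1,\mathrm i\}$ with $|\operatorname{Re}(c/\lambda)|\ge1/(2|\lambda|)$. For $y\ne0$, put $\vartheta(y)=\operatorname{Re}(c\log y)\bmod2\pi$.

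Let $h$ be a $2\pi$-periodic $C^1$ function with $h(0)=0$ and $|h'|\le1$. Put $\psi=|Y|^2h(\vartheta(Y))$, with $\psi=0$ where $Y=0$. Since $Y(1)=0$, integration by parts gives $E[U\psi'(U)]=-\tau E\psi$. The chain rule gives

$$u\psi'/m=2h\operatorname{Re}\frac{\bar Y(Y+V)}{\lambda}+h'\operatorname{Re}\frac{c\,\bar Y(Y+V)}{\lambda}.$$

Take expectations. By (12), the terms in $E\psi$ cancel up to $O(1/m)$. The terms in $V$ are $O(m^{-1/2}/|\lambda|)$. Dividing by $\operatorname{Re}(c/\lambda)$ leaves

$$E\bigl[|Y|^2h'(\vartheta(Y))\bigr]=O(m^{-1/2}). \tag{13}$$

*3. The two facts conflict.* Weight the law of $(J,U)$ by $|Y|^2$. By (12), the event $|Y-y_J|\le2|Y|/\sqrt m$ then has probability at least $3/4$. On this event, $\vartheta(Y)$ is within $4/\sqrt m$ of $\vartheta(y_J)$.

The resulting arcs have total length at most $8n/\sqrt m\le1$. We can therefore choose a continuous $h'$ with mean zero and values in $[-1,1]$ that equals $1$ on all of them. The left side of (13) is then at least $1/2$, which is impossible for large $m$. □

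## 5. FINITE POPULATIONS

An infinite population model usually predicts a finite run only over a limited number of generations. The contraction (2) removes this limitation. Let $\hat w^t$ be the genome frequencies in the algorithm of Section 2, started from $N$ independent uniformly chosen genomes.

**THEOREM 5.1.** (Convergence in finite populations) *Let $g$ be smooth and log-convex, and let $\kappa>0$. There is a constant $C$, depending only on $g$, such that for all fitness distributions and all $N$ and $t$,*

$$E\|\hat w^t-w^*\|_1^2\le4(1-\kappa)^t\log n+\frac{C}{\kappa^3N}.$$

With uniform mutation, $\kappa=p/n$. A population size and a number of generations polynomial in $n$, $1/p$ and the inverse error therefore suffice, whatever the noise. The bound then holds at every later generation.

PROOF. Given the past, generation $t$ consists of $N$ independent draws from some distribution $v^t$. We have $v_i^{t+1}=(1-p)S_i+p\nu_i$, where $S_i$ is the total selection probability of the individuals with genome $i$. Condition on $v^t=v$.

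An individual with score $x$ has expected selection probability $N^{-1}E\,g((X+W)/N)$, where $X$ is binomial with parameters $N-1$ and $F_v(x)$, and $W$ is an independent uniform variable on $[0,1]$. The variable $(X+W)/N-F_v(x)$ has mean and second moment $O(1/N)$. Taylor's theorem gives $ES_i=v_iz_i(v)+O(1/N)$.

Replacing one individual changes its own term in $S_i$ by $O(1/N)$. It moves every other rank by at most one, changing each other term by $O(1/N^2)$. The Efron–Stein inequality gives $\operatorname{Var}S_i=O(1/N)$.

Thus $\Delta_i=v_i^{t+1}-\Phi_i(v)$ has mean and second moment $O(1/N)$. Both $v_i^{t+1}$ and $\Phi_i(v)$ are at least $\kappa$, so

$$-\log v_i^{t+1}\le-\log\Phi_i(v)-\frac{\Delta_i}{\Phi_i(v)}+\frac{\Delta_i^2}{2\kappa^2}.$$

Sum with weights $w_i^*$ and apply (2) to get

$$E\,D(v^{t+1})\le(1-\kappa)\,E\,D(v^t)+O\bigl(1/(\kappa^2N)\bigr).$$

Since $D(v^0)\le\log n$, it follows that $E\,D(v^t)\le(1-\kappa)^t\log n+O(1/(\kappa^3N))$.

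Finally, Pinsker's inequality gives $\|v^t-w^*\|_1^2\le2D(v^t)$, and multinomial sampling gives $E\|\hat w^t-v^t\|_1^2\le n/N\le1/(\kappa N)$. Combining these bounds proves the claim. □

## 6. RELATED WORK

The closest earlier work is that of Goschin, Littman and Ackley [9], from which we take the model and the question. Their treatment of tournaments concerns size two, and their proofs omit mutation. The quantile result was later carried over to the cross-entropy method [10]. Selection rules have also been compared as dynamical systems in coevolution, where fitness itself comes from a game [6]. In our setting the fitness distributions are fixed, and the game arises only through ranking.

For $\tau=2$ and $p=0$, map (1) is the discrete replicator map of a symmetric zero-sum game. Its failure to converge was analyzed by Akin and Losert [1] and in the theory of Volterra quadratic operators [7]. Those arguments rest on antisymmetry, which larger tournaments lack. Dekel and Scotchmer [4] study selection among lotteries in winner-take-all groups and ask when it favors risk taking. It is known in other games that discrete updates can destabilize a stable replicator equation [5]. Tournament structure has recently been identified in group-based policy gradient methods as well [8].

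Several of our tools are borrowed. Relative entropy is the standard Lyapunov function for the replicator equation in stable games [11]. Its use for a full multiplicative step goes back to the analysis of alternating minimization [3], which Steps 3 and 4 of Theorem 4.1 resemble. Games with a Poisson number of players were introduced by Myerson [13]. The passage from an unstable eigenvalue to a null set of convergent runs follows [12]. To our knowledge, inequality (3), the log-convexity classification and the thresholds of Section 4.3 are new.

## 7. CONCLUSIONS

In the generational infinite population model, the oscillation seen in Die4 is not special to binary tournaments. It can occur at every fixed size and at every rate of parent-independent mutation below $1-1/\tau$. Drawing the size of each tournament from a Poisson distribution removes it for all noise distributions and gives selection a definite target, the score distribution that no genome can invade. Among smooth ranking schemes, exactly the log-convex ones have this guarantee at every pressure.

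Some questions remain. For a single rule with $\Lambda\le1$ that is not log-convex, we have excluded linear instability but have not proved global convergence. The same is true of fixed-size tournaments on fewer than $\sqrt{\tau-1}/8$ genomes. Our counterexamples persist under small perturbations, but they are carefully designed and their instability grows slowly, so they do not show how often large tournaments oscillate in practice. Crossover and parent-dependent mutation will require further ideas.
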